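\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Filtered Poisson Process Bandit with Imprecise Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the filtered Poisson process bandit when every detected event is reported at its true location plus an independent error of known distribution and scale $\sigma$, and ask how precise the reports need to be. We propose an elimination algorithm which combines deconvolution of long sweeps with counts taken near the ends of shorter ones. Its regret over $T$ rounds is bounded by an explicit functional of the characteristic function of the error. A lower bound shows that this functional is the minimax regret, up to logarithmic factors and uniformly in $\sigma\le 1$, for a class of errors that includes every bounded unimodal density. Every exponent of $T$ between $1/2$ and $2/3$ occurs. Regret $\tilde O(\sqrt T)$ is attainable up to $\sigma\approx T^{-1/2}$ for Gaussian errors, $T^{-3/8}$ for Laplace errors, $T^{-1/3}$ for uniform errors and $T^{-1/4}$ for exponential errors, and no further.
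\end{abstract}

\section{Introduction}

A searcher who detects an event does not always learn exactly where it happened. In surveillance, an acoustic sensor may register an intrusion but give only a rough position. In ecology, sightings of endangered species are often displaced on purpose before they are shared. In manufacturing, a fault may be logged some time after it occurs. In each case the records are then used to decide where to search next.

\citet{GS} introduced a model of such repeated search, the Filtered Poisson Process Bandit (FPPB). Events arise on $[0,1]$ from a Poisson process with unknown cumulative intensity function (CIF) $\Lambda$. In each of $T$ rounds a decision-maker sweeps a segment $[0,y]$ and detects each event in it with a known probability $\gamma(y)$, which falls as the sweep lengthens. The aim is to detect as many events as possible. The model differs from a continuum-armed bandit with reward $\gamma\Lambda$ because the locations of detected events are revealed, so that one sweep carries information about all shorter ones.

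In this paper we ask how accurately the events must be located for that information to be useful. We suppose that an event at $s$ is reported at $s+\sigma Z$, where $Z$ is a random error, and determine the minimax regret as a function of $T$, $\sigma$ and the distribution of $Z$.

From a theoretical point of view, the important feature is that the sweep truncates the process \emph{before} the error is applied. The decision-maker therefore has two sources of information on the fine structure of $\Lambda$. A long sweep can be deconvolved. This is informative about all shorter sweeps at once, but only at frequencies which the error transmits. The sharp end of a sweep is informative at all frequencies, but only about one endpoint. We show that the two kinds of information add, frequency by frequency, and that their sum determines the regret.

\subsection{Related Literature}

For Lipschitz rewards on an interval and no side information, the optimal regret is of order $T^{2/3}$ up to logarithmic factors \citep{Kl}. \citet{GS} obtain $\tilde O(T^{2/3})$ for the FPPB with exact locations. Related Poisson sensing problems, also without location error, are treated by \citet{G19,G20}.

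Exact locations give a thinned form of the one-sided feedback of \citet{CGGG}. For stochastic one-sided feedback, \citet{ZC} obtain $\tilde O(\sqrt T)$ regret by always playing the most informative action not yet eliminated. Our long sweeps follow their idea. \citet{KNV} allow noise in the values of side observations. Location error is of a different kind, since it mixes the feedback for different actions.

Deconvolution from passively collected samples is well studied, both for independent observations \citep{Fan} and for Poisson processes \citep{Kroll,BLPR}. The closest work is that of \citet{DGJ} on distribution functions. The threshold $\beta=1/2$ and the exponent $2\beta/(2\beta+1)$ in our gamma example correspond to their estimation rates. \citet{De} considers errors of vanishing scale, and \citet{HM} and \citet{BG} consider characteristic functions with zeros. In none of these problems can the statistician truncate the signal before it is blurred.

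Our sampling rule is a regularised form of the design of \citet{KW}. \citet{VSSP} use such a design, with an effective-dimension bound, for linear bandits with offline data, and Lemma \ref{lem:design} is a bound of the same type. Combining a random design with a robust mean estimator follows \citet{CKJ}. Randomly perturbed actions are used for smoothing by \citet{KLSZ}. Here they avoid the amplification of approximation error described by \citet{LSW}.

\subsection{Key Contributions and Structure}

The main contribution is an explicit quantity $\Psi(T,\sigma)$, defined in \eqref{eq:Psi}, such that the minimax regret satisfies
\[
c\,\Psi(T,\sigma)/\sqrt{\log T}\;\le\; Reg^*(T,\sigma)\;\le\; C\,\Psi(T,\sigma)\log T .
\]
The upper bound holds for every error distribution. The lower bound holds for filters that decrease at a positive rate, and for a class of unimodal densities which contains all the bounded ones. To our knowledge these are the first regret bounds for the FPPB that quantify the effect of location error.

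The shape of the error matters by polynomial factors. Beyond a term $\sqrt T$, the regret is of order $\sigma^{1/3}T^{2/3}$ for Gaussian errors, $\sigma^{1/2}T^{2/3}$ for uniform errors and $\sigma^{2/3}T^{2/3}$ for exponential errors. For uniform errors we also show that the reports from the decision-maker's own sweeps are worth polynomially more than those from a free sweep of the whole segment in every round.

Section \ref{sec:model} states the problem and Section \ref{sec:alg} gives the algorithm. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:ex} evaluates them for particular errors, and Section \ref{sec:disc} concludes.

\section{Model}\label{sec:model}

The unknown CIF is $\Lambda(y)=\int_0^y\lambda(s)\,ds$, with $\lambda\ge0$. The filtering function $\gamma:[0,1]\to[\gamma_{\min},1]$ is known and nonincreasing, with $\gamma_{\min}>0$. In round $t=1,\dots,T$ the decision-maker selects $y_t\in[0,1]$. The detected events form a fresh Poisson process on $[0,y_t]$ with intensity $\gamma(y_t)\lambda$, and the reward is their number.

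A detected event at $s$ produces a \emph{report} $s+\sigma Z\in\mathbb R$, with an independent copy of $Z$ for each event. Only the reports are observed. The scale $\sigma\in(0,1]$ and the distribution of $Z$ are known, and we write $\varphi(\omega)=\E e^{-i\omega Z}$. The case $Z=0$ is the model of \citet{GS}.

With $f=\gamma\Lambda$ and $\Delta(y)=\max f-f(y)$, the regret of a policy is $Reg(T)=\E\sum_{t=1}^T\Delta(y_t)$. We keep the two assumptions of the original model, for known $m,\lambda_{\max}>0$:
\begin{align*}
\text{A1: }& |f(y)-f(x)|\le m|y-x|\quad\text{for all }x,y\in[0,1],\\
\text{A2: }& \lambda\le\lambda_{\max}.
\end{align*}
The minimax regret $Reg^*(T,\sigma)$ is the infimum over policies of the supremum of $Reg(T)$ over all CIFs satisfying A1 and A2.

Our bounds are expressed through
\begin{equation}\label{eq:J}
J(\omega)=\frac1\sigma+\omega^2|\varphi(\sigma\omega)|^2,\qquad V(K)=\sum_{k=1}^K\frac1{J(k)},
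\end{equation}
and
\begin{equation}\label{eq:Psi}
\Psi(T,\sigma)=\sqrt T+\inf_{K\in\mathbb N}\Big\{\frac TK+\sqrt{T\,V(K)}\Big\}.
\end{equation}
One may read $J(\omega)$ as the information per round about frequency $\omega$ of $\Lambda$. Its first term comes from the end of the sweep and its second from deconvolution.

Throughout, $T\ge3$. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $m$, $\lambda_{\max}$, $\gamma$ and the distribution of $Z$, but never on $T$, $\sigma$, $K$ or $\Lambda$.

\section{Algorithm}\label{sec:alg}

Our policy, CIF-DE, is given as Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{CIF-DE (Cumulative Intensity Function - Deconvolution and Elimination)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Resolution $K\le T$ and the constant $C_0$ of Lemma \ref{lem:est}.
\STATE Set $\mathcal A_1=\{1/K,2/K,\dots,1\}$, $L=\lceil24\log T\rceil$ and $\Sigma=C_0(1+V(K))\log T$.
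\FOR{phases $r=1,2,\dots$, until $T$ sweeps have been made}
\STATE \underline{\emph{Design Rule:}} Set $b=\max\mathcal A_r$ and compute the distribution $\mu$ on $\mathcal A_r$ from \eqref{eq:M}.
\STATE \underline{\emph{Selection Rule:}} Run $L$ groups of $4^r$ trials. In each trial:
\STATE \quad Sweep to $b$.
\STATE \quad Draw $X\sim\mu$ and an independent jitter $\zeta$. Sweep to the point $y\in[0,b]$ nearest to $X+\zeta$.
\STATE \quad Compute $\hat\Lambda(x)$ as in \eqref{eq:est} for every $x\in\mathcal A_r$.
\STATE \underline{\emph{Elimination Rule:}} Let $\hat f(x)$ be the median of the $L$ group means of $\gamma(x)\hat\Lambda(x)$.
\STATE Set $\epsilon_r=2^{1-r}\sqrt\Sigma+C_0/K$ and $\mathcal A_{r+1}=\{x\in\mathcal A_r:\hat f(x)\ge\max_{\mathcal A_r}\hat f-2\epsilon_r\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm splits $\Lambda(x)$ into a coarse part, which the error hardly affects, and a local part, due to events within about $\sigma\log T$ of $x$. The long sweep estimates the coarse part and the Fourier coefficients of the local part. The second sweep measures the local part directly at one point, with variance of order $\sigma\log T$. The two views of the local part are then combined by least squares. We now define the ingredients.

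\paragraph{Kernels.} For integers $n\ge1$ and $q\ge2$, let $\kappa_{n,q}$ be the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to
\[
\Big(\frac{\sin(nv/2)}{n\sin(v/2)}\Big)^{2q}.
\]
It is an even trigonometric polynomial of degree $q(n-1)$. The ratio in brackets is at least $2/\pi$ for $|v|\le\pi/n$, and is at most $\pi/(n|v|)$ in absolute value. Integrating these bounds gives
\begin{equation}\label{eq:tail}
\int_{a<|v|\le\pi}\kappa_{n,q}(v)\,dv\le\Big(\frac5{na}\Big)^{2q-1},\qquad a>0.
\end{equation}
The jitter $\zeta$ has density $\kappa_{\lceil K/2\rceil,2}$, whose degree is at most $K$. By \eqref{eq:tail},
\begin{equation}\label{eq:jit}
\E|\zeta|\le C/K,\qquad \Prob(|\zeta|>2)\le C/K^3 .
\end{equation}

\paragraph{Windows.} Fix $\omega_0>0$ such that $|\varphi|\ge1/2$ on $[-\omega_0,\omega_0]$. Put
\[
q=\lceil\log T\rceil,\qquad n=1+\lfloor\omega_0/(\sigma q)\rfloor,\qquad \ell=\min\{15/n,\pi/2\}.
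\]
Let $\tau$ be the $2\pi$-periodic convolution of $\kappa_{n,q}$ with the indicator of $(\ell,\pi-\ell)$, and let $\rho(v)=1-\tau(v)-\tau(-v)$. Both are trigonometric polynomials of degree at most $\omega_0/\sigma$. Write $\tau_z(s)=\tau(z-s)$ and $\rho_z(s)=\rho(z-s)$. Let $\rho_+$ be the periodic function equal to $\rho$ on $[0,\pi]$ and to $0$ on $(-\pi,0)$, and define coefficients $a_k$ by
\[
\E\rho_+(v+\zeta)=\sum_{|k|\le K}a_ke^{ikv}.
\]

\paragraph{Statistics.} For a sweep to $y$ and a trigonometric polynomial $g$, let $N_y[g]$ be the sum of $g$ over the reports, divided by $\gamma(y)$. Campbell's formulae and A2 give
\begin{equation}\label{eq:camp}
\E N_y[g]=\int_0^y\E g(s+\sigma Z)\,\lambda(s)\,ds,\qquad
\Var N_y[g]\le\frac{\lambda_{\max}}{\gamma_{\min}}\int_{-\pi}^\pi|g|^2 .
\end{equation}
If $g(s)=\sum g_ke^{-iks}$ has degree at most $\omega_0/\sigma$, put $g^\sharp(s)=\sum g_ke^{-iks}/\varphi(\sigma k)$. This is real when $g$ is real, and
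\begin{equation}\label{eq:sharp}
\E g^\sharp(s+\sigma Z)=g(s),\qquad\int_{-\pi}^\pi|g^\sharp|^2\le4\int_{-\pi}^\pi|g|^2 .
\end{equation}

\paragraph{Design and estimator.} Vectors are indexed by $|k|\le K$, and $^*$ denotes the conjugate transpose. Let $e_x=(e^{-ikx})_k$, and let $D$ be diagonal with entries $D_k=k^2|\varphi(\sigma k)|^2$. For a distribution $\mu$ on $\mathcal A_r$ put
\begin{equation}\label{eq:M}
M=D+\frac1\sigma\sum_{x\in\mathcal A_r}\mu(x)e_xe_x^* .
\end{equation}
The range of $M$ lies in the space $\mathcal E$ spanned by the range of $D$ and the vectors $e_x$, $x\in\mathcal A_r$. The algorithm chooses $\mu$ to maximise $\log\det(M|_{\mathcal E})$, a concave problem in at most $K$ variables. Let $w_x=M^+e_x$, where $M^+$ is the pseudoinverse.

In each trial, the first sweep supplies $N_b[\tau_x^\sharp]$ and a vector $G$, and the second supplies a number $S$:
\[
G_k=k^2\,\overline{\varphi(\sigma k)}\,a_k\,N_b[e^{-ik\,\cdot}],\qquad S=N_y[\rho^\sharp_{X+\zeta}].
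\]
The estimator is
\begin{equation}\label{eq:est}
\hat\Lambda(x)=N_b[\tau_x^\sharp]+\operatorname{Re}\,w_x^*\big(G+\sigma^{-1}S\,e_X\big).
\end{equation}

\section{Upper Bound on Regret}\label{sec:upper}

The first main result places no condition on the distribution of the error.

\begin{theorem}\label{thm:upper}
Under A1 and A2, CIF-DE with resolution $K\le T$ satisfies
\[
Reg(T)\le C\Big(\frac TK+\sqrt{T(1+V(K))}\,\log T\Big).
\]
Consequently $Reg^*(T,\sigma)\le C\,\Psi(T,\sigma)\log T$.
\end{theorem}

\begin{proof}
We first justify the split of $\Lambda$ into coarse and local parts (Lemma \ref{lem:split}). We then bound the least squares weights, whatever the active set may be (Lemma \ref{lem:design}), and deduce the bias and variance of $\hat\Lambda$ (Lemma \ref{lem:est}). Finally we sum the regret over the phases.

Fix a phase and condition on the earlier ones. The local part is
\[
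W(z)=\int_0^b\rho_+(z-s)\lambda(s)\,ds .
\]
Its jittered version is exactly linear in $e_x$:
\begin{equation}\label{eq:lin}
\E W(x+\zeta)=e_x^*\theta,\qquad\text{where }\theta_k=a_k\int_0^be^{-iks}\lambda(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:split}
We have $0\le\tau,\rho\le1$, $\int_{-\pi}^\pi\rho\le C\sigma\log T$ and $|ka_k|\le1$. Moreover, for $x\in[0,b]$,
\[
\Big|\Lambda(x)-\int_0^b\tau(x-s)\lambda(s)\,ds-e_x^*\theta\Big|\le\frac CK .
\]
\end{lemma}

\begin{proof}
The bound on $\tau$ is immediate. The function $\rho$ is the periodic convolution of $\kappa_{n,q}$ with the indicator of $[-\ell,\ell]\cup[\pi-\ell,\pi+\ell]$. It therefore takes values in $[0,1]$, has integral $4\ell\le60\sigma q/\omega_0$, and has total variation at most $4$ over a period. Since $\rho$ is even, its variation on $[0,\pi]$ is at most $2$, so $\rho_+$ has variation at most $4$ over a period. Hence $|ka_k|\le4/(2\pi)\le1$, and $W$ is $4\lambda_{\max}$-Lipschitz. By \eqref{eq:jit} and \eqref{eq:lin}, $|W(x)-e_x^*\theta|\le C/K$.

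On $[-\pi,0]$ we have $\tau\le1/T$. Indeed, either $\ell=\pi/2$ and $\tau=0$, or $\ell=15/n$ and \eqref{eq:tail} gives $\tau\le3^{1-2q}$ there. It follows that
\[
\big|\mathbf 1\{v\ge0\}-\rho_+(v)-\tau(v)\big|=\tau(-|v|)\le1/T,\qquad|v|\le1 .
\]
Put $v=x-s$, integrate against $\lambda(s)$ over $[0,b]$, and use $K\le T$.
\end{proof}

The active set can be an arbitrary subset of the grid. The next result shows that this does no harm.

\begin{lemma}\label{lem:design}
For every $x\in\mathcal A_r$ we have $Mw_x=e_x$ and $w_x^*Mw_x\le\sigma+2V(K)$.
\end{lemma}

\begin{proof}
The uniform distribution makes $M$ invertible on $\mathcal E$, so the maximiser does too. This gives $Mw_x=e_x$. The derivative of the log-determinant as $\mu$ moves towards the point mass at $x$ is nonpositive, so
\[
w_x^*Mw_x=e_x^*M^+e_x\le\sum_z\mu(z)\,e_z^*M^+e_z .
\]
For $\delta>0$ the positive definite matrix $M_\delta=M+\delta I$ has diagonal entries $J(k)+\delta$. By Cauchy--Schwarz, $(M_\delta^{-1})_{kk}\ge1/(J(k)+\delta)$. Therefore
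\[
\frac1\sigma\sum_z\mu(z)\,e_z^*M_\delta^{-1}e_z
=\operatorname{tr}\big(I-(D+\delta I)M_\delta^{-1}\big)
\le\sum_{|k|\le K}\Big(1-\frac{D_k+\delta}{J(k)+\delta}\Big)
\le\frac1\sigma\sum_{|k|\le K}\frac1{J(k)} .
\]
The last sum equals $\sigma+2V(K)$. Since each $e_z$ lies in the range of $M$, we may let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:est}
There is a constant $C_0$, depending only on $\lambda_{\max}$, $\gamma_{\min}$ and $\omega_0$, such that for all $x\in\mathcal A_r$,
\[
|\E\hat\Lambda(x)-\Lambda(x)|\le C_0/K,\qquad\Var\hat\Lambda(x)\le C_0(1+V(K))\log T .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:design} and \eqref{eq:M},
\begin{equation}\label{eq:w}
w_x^*Dw_x+\sigma^{-1}\E|w_x^*e_X|^2\le\sigma+2V(K).
\end{equation}

\emph{Bias.} By \eqref{eq:camp} and \eqref{eq:sharp}, $\E N_b[\tau_x^\sharp]=\int_0^b\tau(x-s)\lambda(s)\,ds$ and $\E G=D\theta$. Also, with $z=X+\zeta$,
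\[
\E[S\mid X,\zeta]=\int_0^y\rho(z-s)\lambda(s)\,ds .
\]
If $|\zeta|\le2$, then $z-s\in[-3,3]\subset(-\pi,\pi)$ for all $s\in[0,b]$, and this integral equals $W(z)$. In any case both quantities lie in $[0,\lambda_{\max}]$. By \eqref{eq:jit} and \eqref{eq:lin}, $\E[S\mid X]=e_X^*\theta+h(X)$ with $|h|\le C/K^3$. Hence
\[
\E\,w_x^*(G+\sigma^{-1}Se_X)=w_x^*M\theta+\sigma^{-1}\E\big[h(X)\,w_x^*e_X\big].
\]
The first term is $e_x^*\theta$. Since $V(K)\le K\sigma$, inequality \eqref{eq:w} gives $\E|w_x^*e_X|^2\le3K\sigma^2$, so the second term has modulus at most $CK^{-5/2}$. Lemma \ref{lem:split} now bounds the bias.

\emph{Variance.} It suffices to treat the three terms of \eqref{eq:est} separately. First, $\Var N_b[\tau_x^\sharp]\le C$ by \eqref{eq:camp} and \eqref{eq:sharp}. Second, \eqref{eq:camp}, Parseval's identity and $|ka_k|\le1$ give
\[
\Var(w_x^*G)\le C\sum_k|(w_x)_k|^2k^4|\varphi(\sigma k)|^2|a_k|^2\le C\,w_x^*Dw_x .
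\]
Third, the conditional variance and the squared conditional mean of $S$ given $(X,\zeta)$ are both at most $C\int_{-\pi}^\pi\rho\le C\sigma\log T$. Thus
\[
\E\big|\sigma^{-1}S\,w_x^*e_X\big|^2\le C\log T\cdot\sigma^{-1}\E|w_x^*e_X|^2 .
\]
The claim follows from \eqref{eq:w} and $\sigma\le1$.
\end{proof}

It remains to sum the regret. By Chebyshev's inequality, a group mean in phase $r$ is within $2^{1-r}\sqrt\Sigma$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, $|\hat f(x)-f(x)|\le\epsilon_r$ with probability at least $1-e^{-L/8}\ge1-T^{-3}$. So with probability at least $1-1/T$ this holds for all active points in all completed phases. Since $\Delta\le\lambda_{\max}$, the complementary event contributes at most $\lambda_{\max}$ to the regret.

On the good event the best grid point is never eliminated, and every $x\in\mathcal A_{r+1}$ has $\Delta(x)\le m/K+4\epsilon_r$. Every sweep ends at an active point or within $|\zeta|$ of one. By A1 and \eqref{eq:jit}, the jitter costs at most $CT/K$ in expectation. Phase $r$ has at most $2L4^r$ rounds, and if the last phase is $R\ge2$ then $2L4^{R-1}\le T$. Hence
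\[
Reg(T)\le CL+\frac{CT}K+C\sum_{r=2}^RL4^r2^{-r}\sqrt\Sigma\le C\Big(L+\frac TK+\sqrt{LT\Sigma}\Big).
\]
This is the first claim. For the second, note that replacing any $K>T$ by $T$ increases the expression in braces in \eqref{eq:Psi} by at most $1$.
\end{proof}

When $Z=0$ we have $V(K)\le\pi^2/6$, and Theorem \ref{thm:upper} gives regret $O(\sqrt T\log T)$. This is the rate that the work of \citet{ZC} suggests for exact locations. It is incompatible with the $\Omega(T^{2/3})$ bound in Theorem 2 of \citet{GS}, whose hypothesis holds for $\gamma(x)=e^{-x}$. The proof of their Theorem 3 (in the arXiv numbering) bounds the double sum $\sum_k\sum_{j\ge k}\gamma_j\E_{equ}(N_j)$ by $T$, whereas with $K$ arms it can be of order $KT$. We do not use those results. Corollary \ref{cor} shows that the order $T^{2/3}$ is correct under any fixed error with a bounded unimodal density.

\section{Lower Bound on Regret}\label{sec:lower}

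We now show that Theorem \ref{thm:upper} is tight up to logarithmic factors, under two further conditions.
\begin{itemize}
\item[A3:] $\gamma$ is Lipschitz, and $\gamma'\le-c_\gamma$ almost everywhere for some $c_\gamma>0$.
\item[A4:] $Z$ has a square-integrable density $p$ which is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. If $p$ is unbounded, then $\Prob(Z>0)>0$.
\end{itemize}
Some decrease in $\gamma$ is necessary, since $y=1$ is always optimal for a constant filter. For Lipschitz $\gamma$, A3 follows from the condition in Theorem 2 of \citet{GS}. Placing the mode at $0$ loses no generality, because a known shift can be subtracted from the reports.

\begin{theorem}\label{thm:lower}
Under A3 and A4,
\[
Reg^*(T,\sigma)\ge c\,\Psi(T,\sigma)/\sqrt{\log T}.
\]
Under A3, the bound $Reg^*(T,\sigma)\ge c\sqrt T$ holds for every error density.
\end{theorem}

The proof perturbs a flat reward function, in the manner of \citet{KL} for pricing. A single narrow bump is not always the hardest perturbation, so we need to bound the information about a general one. The main difficulty is that reports are sparse near the end of a sweep, and each report there can be unusually informative.

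Let $p_\sigma$ be the density of $\sigma Z$, and let $u$ be a smooth function supported in $[-1/8,1/8]$. For $z\in[-1/8,5/8]$ and $\xi\in\mathbb R$ define
\[
g_z(\xi)=\int_{-3/8}^zu'(s)p_\sigma(\xi-s)\,ds,\qquad
d_z(\xi)=\int_{-3/8}^zp_\sigma(\xi-s)\,ds,\qquad
\mathcal I_u(z)=\int_{\mathbb R}\frac{g_z(\xi)^2}{d_z(\xi)}\,d\xi,
\]
with $0/0=0$. The quantity $\mathcal I_u(z)$ controls the information in a sweep ending at position $z$ relative to the centre of the perturbation. With $\hat u(\omega)=\int e^{-i\omega s}u(s)\,ds$, put
\[
\|u\|_J^2=\|u'*p_\sigma\|_2^2+\sigma^{-1}\|u\|_2^2=\frac1{2\pi}\int J(\omega)|\hat u(\omega)|^2\,d\omega .
\]
The next result says that, on average over its endpoint, a sweep reveals little more than CIF-DE extracts from it.

\begin{theorem}\label{thm:info}
Under A4,
\[
\int_{-1/8}^{5/8}\mathcal I_u(z)\,dz\le C\|u\|_J^2\log T+\frac{2\|u'\|_\infty^2}T .
\]
\end{theorem}

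\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\Lambda_0(y)=\alpha\min\{4y,1\}/\gamma(y)$, so that the reward equals $\alpha$ on $[1/4,1]$. By A3, the rate $\Lambda_0'$ lies between two positive multiples of $\alpha$ almost everywhere. Fix $\alpha>0$ so small that $\Lambda_0'\le\lambda_{\max}/2$ and $4\alpha\le m/2$. There is then $c_1>0$ such that, whenever $\|u'\|_\infty\le c_1$ and $x\in[3/8,5/8]$, both functions
\[
\Lambda_{x,\pm}(y)=\Lambda_0(y)\pm u(y-x)
\]
are CIFs which satisfy A1 and A2 and have rate at least $c_1$.

Fix a policy, and let $\Prob_0$ and $\Prob_{x,\pm}$ be the corresponding laws of the history. The reports from a sweep to $y$ form a Poisson process with intensity $\gamma(y)\int_0^y\lambda(s)p_\sigma(\cdot-s)\,ds$. For Poisson processes with intensities $\nu_0$ and $\nu_1$, the KL divergence is
\begin{equation}\label{eq:KL}
\int\Big(\nu_0\log\frac{\nu_0}{\nu_1}-\nu_0+\nu_1\Big)\le\int\frac{(\nu_0-\nu_1)^2}{\nu_1}.
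\end{equation}
Put $z=y-x\le5/8$. If $z<-1/8$, the intensities under $\Lambda_0$ and $\Lambda_{x,\pm}$ agree. Otherwise, at the point $x+\xi$ they differ by $\pm\gamma(y)g_z(\xi)$, and the second is at least $c_1\gamma(y)d_z(\xi)$. The divergence for this sweep is then at most $\mathcal I_u(y-x)/c_1$.

The law of the endpoints under $\Prob_0$ does not depend on $x$. Using the chain rule and averaging over $x$, we get for either sign
\begin{equation}\label{eq:avg}
4\int_{3/8}^{5/8}KL(\Prob_0\,\|\,\Prob_{x,\pm})\,dx\le\frac{4T}{c_1}\int_{-1/8}^{5/8}\mathcal I_u(z)\,dz .
\end{equation}

Suppose that $u(0)>0$ and that the right side of \eqref{eq:avg} is at most $1/16$. Then for some $x$ both divergences are at most $1/8$. By Pinsker's inequality and the triangle inequality, $\Prob_{x,+}$ and $\Prob_{x,-}$ are within $1/2$ in total variation. The best reward is at least $\alpha+\gamma(x)u(0)$ under $\Lambda_{x,+}$ and at least $\alpha$ under $\Lambda_{x,-}$. At any endpoint the two rewards sum to at most $2\alpha$, so the two gaps sum to at least $\gamma_{\min}u(0)$. Summing over rounds and integrating against the minimum of the two laws, we find that the two regrets sum to at least $\gamma_{\min}Tu(0)/2$. Hence
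\begin{equation}\label{eq:two}
Reg^*(T,\sigma)\ge\gamma_{\min}T\,u(0)/4 .
\end{equation}

Fix a smooth $\chi$ supported in $[-1/8,1/8]$ with $\chi(0)=1$. Cauchy--Schwarz gives $g_z^2\le d_z\cdot((u')^2*p_\sigma)$, so $\mathcal I_u(z)\le\|u'\|_2^2$ for every density $p$. Taking $u=\delta T^{-1/2}\chi$ for a small constant $\delta$ proves $Reg^*\ge c\sqrt T$. For the other part of $\Psi$ we use the following perturbation.

\begin{lemma}\label{lem:pert}
If $Z$ is unimodal about $0$, then $\sqrt J$ is $1$-Lipschitz and at least $1$. For each $K$ there is a smooth $u_K$, supported in $[-1/8,1/8]$, with
\[
u_K(0)=1,\qquad\|u_K'\|_\infty\le CK,\qquad\|u_K\|_J^2\le C/V(K).
\]
\end{lemma}

Let $K$ be the least positive integer with $K^2V(K)\ge T$. Then $K\ge2$, because $V(1)\le1$. Take $u=\delta u_K/(K\sqrt{\log T})$. We have $\|u'\|_\infty\le C\delta$ and $\|u\|_J^2\le C\delta^2/(T\log T)$. By Theorem \ref{thm:info}, the right side of \eqref{eq:avg} is at most $C\delta^2$. For a small constant $\delta$, \eqref{eq:two} therefore gives
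\[
Reg^*(T,\sigma)\ge\frac{cT}{K\sqrt{\log T}} .
\]
By minimality of $K$, we have $\sqrt{TV(K-1)}<T/(K-1)$. Thus $\Psi\le\sqrt T+4T/K$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}

\begin{proof}
We begin with two observations. First, $|g_z|\le\|u'\|_\infty d_z$. Considering the cases $d_z\ge\eta$ and $d_z<\eta$, we obtain for every $\eta>0$
\begin{equation}\label{eq:reg}
\frac{g_z^2}{d_z}\le\frac{2g_z^2}{d_z+\eta}+\eta\|u'\|_\infty^2 .
\end{equation}
Second, let $r=\xi-z$ be the position of a report relative to the end of the sweep. Let $p^{(r)}$ be the restriction of $p_\sigma$ to $[r,\infty)$ if $r>0$, and to $(-\infty,r)$ if $r<0$. Then
\begin{equation}\label{eq:g}
g_z(\xi)=\begin{cases}(u'*p^{(r)})(\xi),&r>0,\\ (u'*p_\sigma)(\xi)-(u'*p^{(r)})(\xi),&r<0.\end{cases}
\end{equation}
By unimodality, $p^{(r)}$ has total variation at most $2p_\sigma(r)$. Integration by parts and Young's inequality give
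\begin{equation}\label{eq:young}
\|u'*p^{(r)}\|_2\le2p_\sigma(r)\|u\|_2 .
\end{equation}
We divide the integral over $(z,\xi)$ into three regions. In the first two we change variables to $(r,\xi)$ and integrate over $\xi$ first.

\emph{Reports beyond the end of the sweep: $r>0$.} Write $r=\sigma v$. For $j\ge0$ and $v\in I_j=(j/4,(j+1)/4]$, let
\[
F(v)=\Prob\big(v\le Z\le(j+1)/4\big),\qquad P_j=\Prob(Z\in I_j).
\]
Since $z\ge-1/8$ and $\sigma\le1$, we have $d_z(\xi)\ge\Prob(r\le\sigma Z\le r+1/4)\ge F(v)$. Intervals with $P_j=0$ contribute nothing, because $p$ then vanishes beyond $j/4$. On the others we apply \eqref{eq:reg} with $\eta=P_j/T$. By \eqref{eq:g} and \eqref{eq:young}, this region contributes at most
\[
\frac{8\|u\|_2^2}\sigma\sum_{j:P_j>0}\int_{I_j}\frac{p(v)^2}{F(v)+P_j/T}\,dv+\frac{\|u'\|_\infty^2}T .
\]
As $F'=-p$ on $I_j$, we have $\int_{I_j}p/(F+P_j/T)=\log(1+T)$. The terms with $j\ge1$ thus sum to at most $\log(1+T)\sum_{j\ge1}p(j/4)\le4\log(1+T)$. For $j=0$, choose $v_0\in I_0$ with $F(v_0)=P_0/2$. Splitting the integral at $v_0$ bounds it by $2\|p\|_2^2/P_0+p(v_0)\log(1+T)$. The whole sum is therefore at most $C\log T$.

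\emph{Reports within the sweep: $-1/4\le\xi<z$.} Here $-1<r<0$, and the region has area less than $1$. For $v\le0$ let $H(v)=\Prob(v\le Z\le1/8)$. Then
\[
d_z(\xi)=\Prob(r\le\sigma Z\le\xi+3/8)\ge H(r/\sigma)\ge H(r).
\]
By \eqref{eq:reg} with $\eta=1/T$, together with \eqref{eq:g} and \eqref{eq:young}, the contribution is at most
\[
4\|u'*p_\sigma\|_2^2\int_{-1}^0\frac{dr}{H(r)+1/T}
+\frac{16\|u\|_2^2}\sigma\int_{-\infty}^0\frac{p(v)^2\,dv}{H(v)+1/T}
+\frac{\|u'\|_\infty^2}T .
\]
If $\Prob(Z>0)>0$, then $H\ge H(0)>0$ by unimodality, and both integrals are bounded by constants. Otherwise $p$ is bounded by A4. In that case $H'=-p$ shows that the second integral is at most $\|p\|_\infty\log(1+T)$. Unimodality also gives $H(-1)>0$ and $H(r)\ge|r|H(-1)$ on $[-1,0]$, so the first integral is at most $C\log T$.

\emph{Reports far to the left: $\xi<-1/4$.} After changing $p$ on a null set, we may write $p_\sigma(-v)=\nu((v,\infty))$ for $v>0$, where $\nu$ is a measure. By Fubini's theorem,
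\[
g_z(\xi)=\int_{v>-\xi-1/8}u\big(\min\{z,\xi+v\}\big)\,\nu(dv).
\]
The range of integration has $\nu$-measure $p_\sigma(\xi+1/8)$. Restricting the integral defining $d_z$ to $s\in[-1/4,-1/8]$ gives $d_z(\xi)\ge p_\sigma(\xi+1/8)/8$. By Cauchy--Schwarz,
\[
\frac{g_z(\xi)^2}{d_z(\xi)}\le8u(z)^2p_\sigma(\xi+1/8)+8\int_{v>1/8}u(\xi+v)^2\,\nu(dv).
\]
Unimodality gives $\nu((1/8,\infty))=p_\sigma(-1/8)\le8$. Integrating over $z$ and $\xi$ therefore gives at most $72\|u\|_2^2\le72\|u\|_J^2$.

Adding the three contributions proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pert}}

\begin{proof}
Khinchine's theorem \citep[Section V.9]{Fe} states that a variable which is unimodal about $0$ has the law of $UY$, where $U$ is uniform on $[0,1]$ and $Y$ is independent of $U$. Hence $\omega\varphi(\omega)=\int_0^\omega\E e^{-ivY}\,dv$ is $1$-Lipschitz, and so is $\omega\varphi(\sigma\omega)$. Now $\sqrt{J(\omega)}$ is the Euclidean norm of $(\sigma^{-1/2},|\omega\varphi(\sigma\omega)|)$, so it is $1$-Lipschitz and at least $1$. In particular,
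\begin{equation}\label{eq:slow}
\sqrt{J(\omega)}\le(1+|\omega-\omega'|)\sqrt{J(\omega')}\qquad\text{for all }\omega,\omega'.
\end{equation}
Define
\[
u_K(s)=\frac{\chi(s)}{V(K)}\sum_{k=1}^K\frac{\cos(ks)}{J(k)} .
\]
This is $\chi$ times a convex combination of cosines, so $u_K(0)=1$ and $\|u_K'\|_\infty\le CK$.

Put $Q(\omega)=(1+|\omega|)|\hat\chi(\omega)|$. Since $Q$ decays rapidly, both $\int Q$ and $\sup_\omega\sum_{k\in\mathbb Z}Q(\omega-k)$ are finite. By \eqref{eq:slow} and Cauchy--Schwarz,
\[
J(\omega)|\hat u_K(\omega)|^2
\le\frac1{4V(K)^2}\Big(\sum_{1\le|k|\le K}\frac{Q(\omega-k)}{\sqrt{J(k)}}\Big)^2
\le\frac C{V(K)^2}\sum_{1\le|k|\le K}\frac{Q(\omega-k)}{J(k)} .
\]
Integrating over $\omega$ gives $\|u_K\|_J^2\le C/V(K)$.
\end{proof}

\section{Examples}\label{sec:ex}

We now evaluate the bounds for some standard errors. The \emph{critical scale} is the order of the largest $\sigma$ for which the regret remains $\sqrt T$, ignoring logarithmic factors. We write $\asymp$ for equality up to constant factors.

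\begin{corollary}\label{cor}
Assume A3. Up to logarithmic factors in $T$, and uniformly in $\sigma\in(0,1]$, we have $Reg^*(T,\sigma)\asymp\sqrt T+\Phi$, with $\Phi$ as in Table \ref{tab}. For every bounded unimodal error density, in the same sense,
\[
\sqrt T+\sigma^{2/3}T^{2/3}\;\lesssim\;Reg^*(T,\sigma)\;\lesssim\;\sqrt T+\sigma^{1/3}T^{2/3}.
\]
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Error $Z$ & Additional regret $\Phi$ & Critical scale\\
\hline
Gaussian & $\sigma^{1/3}T^{2/3}$ & $T^{-1/2}$\\
Symmetric triangular & $\min\{\sigma^{1/3}T^{2/3},\ \sigma^{1/2}T^{5/7}\}$ & $T^{-3/7}$\\
Laplace & $\min\{\sigma^{1/3}T^{2/3},\ (\sigma T)^{4/5}\}$ & $T^{-3/8}$\\
Uniform & $\sigma^{1/2}T^{2/3}$ & $T^{-1/3}$\\
Exponential & $\sigma^{2/3}T^{2/3}$ & $T^{-1/4}$\\
Gamma, shape $\beta>1/2$ & $\min\{\sigma^{1/3}T^{2/3},\ (\sigma T)^{2\beta/(2\beta+1)}\}$ & $T^{-(2\beta-1)/(4\beta)}$\\
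Gamma, shape $\beta\le1/2$ & $0$ & $1$\\
\hline
\end{tabular}
\caption{The cost of location error.}\label{tab}
\end{table}

\begin{proof}
Every density in the statement satisfies A4, except in the last row of the table, where only the lower bound $c\sqrt T$ is needed. So it suffices to evaluate $\Psi$. By \eqref{eq:slow}, $V(K)\asymp\int_0^Kd\omega/J(\omega)=B(\sigma K)$, where
\[
B(s)=\int_0^s\frac{\sigma\,d\omega}{\sigma+\omega^2|\varphi(\omega)|^2}.
\]
The integrand is at most $1$, so rounding $s/\sigma$ up to an integer changes $B$ by at most $1$. Thus
\[
\Psi(T,\sigma)\asymp\inf_{s>0}\Big\{\frac{\sigma T}s+\sqrt{T(1+B(s))}\Big\}.
\]
If $1+B(s)\asymp1+\min\{s,as^d\}$ for some $a=a(\sigma)$ and fixed $d>0$, balancing the terms gives
\begin{equation}\label{eq:bal}
\Psi\asymp\sqrt T+\min\big\{\sigma^{1/3}T^{2/3},\ (a\sigma^dT^{d+1})^{1/(d+2)}\big\}.
\end{equation}

\emph{Gamma, exponential and Laplace.} Here $|\varphi(\omega)|\asymp(1+|\omega|)^{-\beta}$, with $\beta=1$ for the exponential and $\beta=2$ for the Laplace distribution. For $\omega\ge1$ the integrand is of order $\min\{1,\sigma\omega^{2\beta-2}\}$. If $\beta>1/2$, then \eqref{eq:bal} applies with $a=\sigma$ and $d=2\beta-1$. If $\beta\le1/2$, then $B(T)\le C\log T$, so $\Psi\le C\sqrt{T\log T}$.

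\emph{Uniform on $[-1,1]$.} Here $\omega\varphi(\omega)=\sin\omega$. Each period contributes order $\sqrt\sigma$ to $B$, so $a=\sqrt\sigma$ and $d=1$.

\emph{Triangular on $[-2,2]$.} Here $\omega\varphi(\omega)=\sin^2(\omega)/\omega$. For $j\ge1$, the period around $j\pi$ contributes order
\[
\int_0^1\frac{dv}{1+v^4/(\sigma j^2)}\asymp\min\{1,\sigma^{1/4}j^{1/2}\},
\]
so $a=\sigma^{1/4}$ and $d=3/2$.

\emph{Gaussian.} The integrand is at least $1/2$ beyond $s_0=C\sqrt{\log(2/\sigma)}\ge1$, so $s/(4s_0)\le1+B(s)\le1+s$. The term $\sigma^{1/3}T^{2/3}$ exceeds $\sqrt T$ only if $\sigma>T^{-1/2}$, and then $s_0\le C\sqrt{\log T}$.

Finally, a bounded unimodal density has total variation $2\|p\|_\infty$. Hence $|\omega\varphi(\omega)|\le2\|p\|_\infty$ and $c\sigma s\le B(s)\le s$, which gives the last claim.
\end{proof}

The uniform case shows that the two sources of information can be much stronger together than either is alone. The first term of $J$ by itself gives $V(K)=\sigma K$, and so the Gaussian rate $\sigma^{1/3}T^{2/3}$. Deconvolution of complete sweeps does no better, even if they cost nothing.

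\begin{proposition}\label{prop}
Assume A3, let $Z$ be uniform on $[-1,1]$, and let $\sigma\le1/8$. Suppose that in each round the decision-maker sees their reward and the reports from a free independent sweep of $[0,1]$, but not the reports from their own sweep. Then the minimax regret is at least $c\,\sigma^{1/3}T^{2/3}$.
\end{proposition}

\begin{proof}
Let $J_0(\omega)=1+\sigma^{-2}\sin^2(\sigma\omega)$, and define $V_0$ and $\|\cdot\|_{J_0}$ accordingly. Since $\sqrt{J_0}$ is $1$-Lipschitz and at least $1$, the construction in Lemma \ref{lem:pert} applies to $J_0$.

Consider the instances $\Lambda_{x,\pm}$. The reward of a sweep to $y$ is affected only if $y\ge1/4$, where its mean is bounded below, so it contributes divergence at most $Cu(y-x)^2$. The intensity of the free reports is affected only on $[1/8,7/8]$, where it is at least $c_1\gamma_{\min}$. By \eqref{eq:KL}, these reports contribute at most $C\|u'*p_\sigma\|_2^2$. The right side of \eqref{eq:avg} may therefore be replaced by $CT\|u\|_{J_0}^2$.

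We have $J_0\le2$ within distance $1$ of every multiple of $\pi/\sigma$, so $V_0(K)\ge c\sigma K$. Take $K=\lceil(T/\sigma)^{1/3}\rceil$ and $u=\delta u_K/K$. Then $\|u'\|_\infty\le C\delta$ and $T\|u\|_{J_0}^2\le C\delta^2$. For a small constant $\delta$, \eqref{eq:two} gives the result.
\end{proof}

At $\sigma=T^{-1/3}$, for example, free complete sweeps leave regret $\Omega(T^{5/9})$, while CIF-DE attains $O(\sqrt T\log T)$ from its own sweeps. A uniform error hides perturbations of period $2\sigma$ from a complete sweep, and a sweep which stops inside such a perturbation exposes it.

\section{Discussion}\label{sec:disc}

We have determined, up to logarithmic factors, what imprecise event locations are worth in the filtered Poisson process bandit. Any fixed error with a bounded unimodal density leads to regret of order $T^{2/3}$, as if there were no locations. The coefficient, however, is a power of $\sigma$ that depends on the shape of the error in our examples. When records are displaced deliberately, a uniform or exponential displacement therefore costs the searcher less than a Gaussian one of the same small scale.

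Three questions remain open. The upper and lower bounds differ by a factor $(\log T)^{3/2}$. Theorem \ref{thm:upper} covers errors outside A4, such as multimodal ones, but we do not claim that it is tight for them. Finally, CIF-DE uses the distribution of the error, and we do not know whether the same rates are attainable when that distribution must also be learned.

\end{document}
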